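\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Agg}{\mathsf{Aggregate}}
\newcommand{\Ext}{\mathsf{Extend}}
\newcommand{\Hints}{\mathsf{Hints}}

\title{Sample-Efficient Private Learning of \\ Explicit Littlestone Classes in Polynomial Time}
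\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differentially private learning of a concept class that is given explicitly, as a binary matrix with $n$ entries. It is known that $\poly(d)$ samples suffice, where $d$ is the Littlestone's Dimension of the class. However, the standard learners evaluate this dimension on subclasses, and under planted clique assumptions it is hard even to approximate.

We show that this obstacle can be avoided. For every constant $\gamma>0$, we give an $(\eps,\delta)$-differentially private, proper and agnostic learner that reaches excess error $\alpha$ with probability $1-\beta$ from $m=\poly(d,1/\alpha)\cdot\log(1/\delta)\log(1/\beta)/\eps$ samples, in time $\poly(m)\cdot n^{1+\gamma}$. The learner is not told $d$, and the result needs no complexity assumption. The polynomial in the sample bound has a large degree, which we have not optimized. A polynomial-time replicable learner with $\poly(d)$ samples follows for explicit classes as well.
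\end{abstract}

\section{Introduction}

Littlestone's Dimension~\cite{Lit88} was introduced to describe online learning, but it has turned out to control private learning too. A class is PAC learnable under approximate differential privacy exactly when its Littlestone's Dimension $d$ is finite~\cite{ABLMM22}. The number of samples known to suffice has since dropped to $\tilde O(d^6)$~\cite{GGKM21}, then to $\tilde O(d^5)$~\cite{Lyu25}, and recently to nearly linear in $d$~\cite{MY26}.

Whether such bounds can be met by an efficient algorithm depends on how the class $\C\subseteq\{0,1\}^X$ is presented. When it is presented implicitly, the answer is negative under cryptographic assumptions, even for classes that have an efficient online learner~\cite{BCD24}.

This paper concerns the explicit model, in which $\C$ is a matrix with $n=|X|\cdot|\C|$ entries. Without privacy, a scan of the matrix gives a sample-efficient learner. With privacy, the exponential mechanism is just as fast~\cite{KLNRS11}, but its sample bound is $\log|\C|$, which can be arbitrarily larger than $d$. The learners of~\cite{ABLMM22,GGKM21,Lyu25} remove the dependence on $|\C|$ by evaluating the Littlestone's Dimension of data-dependent subclasses. One evaluation takes $n^{O(d)}$ time by brute force, and there is strong evidence that no polynomial-time method exists~\cite{FL98,MR17}. Approximation does not help either. Manurangsi~\cite{Man23} ruled out every constant factor under the Planted Clique Hypothesis, and every $o(\log n)$ factor under the Strongish Planted Clique Hypothesis.\footnote{Other results in~\cite{MR17,Man23} assume the Exponential Time Hypothesis or a strengthening of it. That hypothesis has since been refuted; see~\cite{MIT26}. None of our proofs uses a hardness result.}

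As~\cite{Man23} points out for online learning, hardness of estimating the dimension need not imply hardness of learning. For online learning, polynomial-time algorithms with $2^{O(d)}$ mistakes are known~\cite{AADDF23,KS24}. For private learning, the following question has, to our knowledge, been open.

\begin{question}\label{q:main}
Is there a polynomial-time private learner that, given any explicit class of Littlestone's Dimension $d$, needs only $\poly(d)$ samples?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:main} positively. The running time can even be brought close to the time needed to read the matrix. (Definitions are in Section~\ref{sec:prelim}.)

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there are a constant $c_\gamma$ and an algorithm with the following properties. The algorithm receives a class $\C$ as a matrix with $n$ entries, parameters $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and $m$ labeled examples. It outputs a concept $c\in\C$.
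\begin{itemize}
\item (Efficiency) It runs in time $\poly(m)\cdot n^{1+\gamma}$.
\item (Privacy) It is $(\eps,\delta)$-differentially private, for every $\C$ and every $m$.
\item (Accuracy) Suppose that the examples are drawn independently from a distribution $\D$ on $X\times\{0,1\}$, that $\alpha\in(0,1)$, and that
\[
m\ \ge\ c_\gamma\cdot\Big(\Ldim(\C)+\frac1\alpha\Big)^{45}\cdot\frac{\log(1/\delta)\log(1/\beta)}{\eps}.
\]
Then $\err_\D(c)\le\min_{c'\in\C}\err_\D(c')+\alpha$ with probability at least $1-\beta$.
\end{itemize}
\end{theorem}

The sample bound does not depend on $n$, and the exponent of $n$ in the running time does not depend on $\Ldim(\C)$. The algorithm is also not given any bound on $\Ldim(\C)$. This matters because, by~\cite{Man23}, its user may be unable to find a nontrivial one.

Since the learner is proper, a known transformation from privacy to replicability~\cite{BGH23} can be carried out efficiently. Recall that an algorithm is \emph{$\xi$-replicable}~\cite{ILPS22} if two runs on independent samples, with the same internal randomness, give the same output with probability at least $1-\xi$.

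\begin{corollary}\label{cor:rep}
There is a $\xi$-replicable proper agnostic learner for explicit classes that runs in time $\poly(n,m,1/\xi)$. It reaches excess error $\alpha$ with probability $1-\beta$ once $m\ge\poly(\Ldim(\C),1/\alpha,1/\xi,\log(1/\beta))$.
\end{corollary}

\subsubsection{Reduction to Classes with Few Points of Disagreement}

Brute force for Littlestone's Dimension is slow because there are many points to branch on. Only points where the class is not constant matter, which suggests the following definition.

\begin{definition}[Tame Class]
A class is \emph{$(d,N)$-tame} if its Littlestone's Dimension is at most $d$ and there are at most $N$ points on which its members are not all equal. The empty class is tame.
\end{definition}

On a tame class with $N=n^{O(1/d)}$, brute force takes polynomial time. We reduce private learning of an arbitrary class to $O(d)$ private selection problems on tame classes.

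To do so, we draw a random chain $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_p=X$ with $p=O(d)$, where each set is about $\rho=n^{1/p}$ times larger than the previous one. The learner \emph{publishes its hypothesis one layer at a time}. Suppose that the labels on $X_i$ are already public. Since $X_i$ is a random subset of $X_{i+1}$, any two hypotheses with these labels differ on at most $\rho^2$ points of $X_{i+1}$. Hence any $O(\rho)$ such hypotheses form a tame class on $X_{i+1}$, however complicated they are on the rest of $X$. Three components turn this observation into a learner.

\begin{enumerate}
\item \emph{Aggregation.} Each batch of data votes for a list of hypotheses. If some hypothesis gets most votes and the popular ones form a tame class, we can privately output a function that is close to a mixture of popular hypotheses. The number of batches does not depend on the lengths of the lists.
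\item \emph{Extension.} The published labels need not agree with any concept. We extend them to a function on all of $X$ that is still close to a mixture of accurate concepts, with a loss that we can afford $p$ times.
\item \emph{Common hints.} Different batches would normally find different extensions. We let each batch list $\rho$ short synthetic datasets, one of which appears in most lists. Extensions are computed from these datasets alone, so one extension gets most votes.
\end{enumerate}

The aggregation step is a variant of the irreducibility method of~\cite{GGKM21,Lyu25}, which we phrase as a Cantor--Bendixson derivative. It uses the good sets of Malliaris and Shelah~\cite{MS14} and sparse private selection~\cite{BNS13,GKM20}. Hypotheses that are close to mixtures of concepts appear in~\cite{GGKM21,HLM21}. The extension step calls the online learner of~\cite{KS24}. The hints combine maximum entropy fitting~\cite{DPS07,HR10} with correlated sampling~\cite{KT02,BR11}, which has been used for privacy before~\cite{GKM21}. As far as we know, the layer-by-layer reduction, and the use of the last two steps to support it, are new.

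\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and known results. Sections~\ref{sec:agg}, \ref{sec:ext} and~\ref{sec:hints} develop the three components, and Section~\ref{sec:learner} combines them. Section~\ref{sec:conc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

As is customary, arithmetic on real numbers, evaluation of $\exp$, and draws from the uniform and exponential distributions have unit cost. We assume $n\ge2$.

\subsection{VC Dimension and Littlestone's Dimension}

A class is a set $A\subseteq\{0,1\}^X$, and $A|_W$ is its restriction to $W\subseteq X$. A sequence of labeled points is \emph{realizable} by $A$ if some member of $A$ agrees with all of it.

\begin{definition}
$\VC(A)$ is the largest size of a set $W$ with $A|_W=\{0,1\}^W$. $\Ldim(A)$ is the largest depth of a complete binary tree, with points at the internal nodes and labels $0,1$ on the two edges leaving each of them, in which every root-to-leaf path is realizable by $A$.
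\end{definition}

We use the following standard facts freely~\cite{Lit88,Sau72}. Passing to a subclass or a restriction does not increase $\Ldim$. If a point splits $A$ into two nonempty parts of dimension at least $r-1$ each, then $\Ldim(A)\ge r$. If $\Ldim(A)\le d$, then $\VC(A)\le d$, and some deterministic online learner makes at most $d$ mistakes on every realizable sequence. If $\VC(A)\le d$, then $|A|\le(|X|+1)^d$.

The optimal online learner appears only in our analysis. The algorithm uses the next two results.

\begin{theorem}[\cite{KS24}]\label{thm:ks}
There is a deterministic online learner that makes $O(256^d)$ mistakes on every sequence realizable by a class $V$ with $\Ldim(V)\le d$. If $V$ is a matrix with at most $n$ entries, its predictions on all points after a sequence of length $L$ can be computed in time $n\cdot\poly(L)$.
\end{theorem}

\begin{theorem}[Multiplicative weights for zero-sum games~\cite{FS99}]\label{thm:mw}
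Given a matrix $V\subseteq\{0,1\}^X$ with at most $n$ entries, a function $g\in\{0,1\}^X$ and $\eta\in(0,1)$, one can deterministically find, in time $O(n\log n/\eta^2)$, distributions $\mu$ on $V$ and $\nu$ on $X$ such that
\[
\max_{x\in X}\Pr_{f\sim\mu}[f(x)\ne g(x)]\ \le\ \min_{f\in V}\Pr_{x\sim\nu}[f(x)\ne g(x)]+\eta/2 .
\]
\end{theorem}

\subsection{Private Learning}

Let $Y=X\times\{0,1\}$. For a distribution $P$ on $Y$, write $\err_P(g)=\Pr_{(x,b)\sim P}[g(x)\ne b]$. The \emph{excess error} of $g$ is $\err_P(g)-\min_{c\in\C}\err_P(c)$. We identify a sequence of examples with its empirical distribution, and we set
\[
\dist(P,Q)=\max_{c\in\C}|\err_P(c)-\err_Q(c)|.
\]

\begin{theorem}[Uniform convergence, see~\cite{LLS01}]\label{thm:uc}
There is a constant $c_0$ such that the following holds. If $\VC(\C)\le d$, where $d\ge1$, and $S$ consists of at least $c_0d/\tau^2$ independent examples from $P$, then $\dist(S,P)\le\tau$ with probability at least $1-e^{-d}$.
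\end{theorem}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\mathcal{M}$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal{M}(S)\in E]\le e^\eps\Pr[\mathcal{M}(S')\in E]+\delta$ for every event $E$ and all inputs $S,S'$ that differ in one entry.
\end{definition}

\begin{theorem}[Exponential mechanism~\cite{KLNRS11}]\label{thm:em}
A finite class $H$ has an $(\eps,0)$-differentially private learner that uses $m=O\big(\log(|H|/\beta)(\alpha^{-2}+(\alpha\eps)^{-1})\big)$ examples and $O(m|H|)$ time. With probability at least $1-\beta$, it outputs a member of $H$ whose error is within $\alpha$ of the best in $H$.
\end{theorem}

\section{Private Aggregation on Tame Classes}\label{sec:agg}

A private algorithm cannot simply output the most popular hypothesis, because too many may be nearly tied. However, a large class of small Littlestone's Dimension has a ``limit point'', and limit points can be taken only $d$ times. We will find a level at which few limit points remain and select among those. The relevant notion of closeness is the following.

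\begin{definition}[Closure]
For $A\subseteq\{0,1\}^X$, let $\cl_\eta(A)$ be the set of all $g\in\{0,1\}^X$ for which some distribution $\mu$ on $A$ satisfies $\Pr_{f\sim\mu}[f(x)\ne g(x)]\le\eta$ for every $x\in X$.
\end{definition}

\subsection{Some Helpful Lemmas}

\begin{lemma}\label{lem:closure}
For every class $A$:
\begin{enumerate}
\item[(i)] $\cl_\eta(\cl_{\eta'}(A))\subseteq\cl_{\eta+\eta'}(A)$.
\item[(ii)] If $g\in\cl_\eta(A)$ and $|T|<1/\eta$, then some $f\in A$ agrees with $g$ on $T$.
\item[(iii)] If $\Ldim(A)\le d$ and $\eta<1/(d+1)$, then $\Ldim(\cl_\eta(A))\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compose the distributions. Part (ii) is a union bound. By (ii), every path of length $d+1$ that is realizable by $\cl_\eta(A)$ is realizable by $A$, which gives (iii).
\end{proof}

The next lemma is the usual construction of a good set~\cite{MS14}.

\begin{lemma}\label{lem:good}
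Let $\Ldim(A)\le d$, let $\mu$ be a distribution on $A$, and let $\theta\in(0,1/2]$. There are $A_0\subseteq A$ with $\mu(A_0)\ge\theta^d$ and $g\in\{0,1\}^X$ such that $\Pr_{f\sim\mu}[f(x)\ne g(x)\mid f\in A_0]\le\theta$ for all $x$.
\end{lemma}

\begin{proof}
Start with $A_0=A$. While some point splits $A_0$ into two parts of conditional probability more than $\theta$ each, replace $A_0$ by a part of smaller Littlestone's Dimension. This happens at most $d$ times. At the end, let $g(x)$ be the more likely label of $x$.
\end{proof}

It implies that a very good approximation on part of the domain can be completed on the whole domain.

\begin{lemma}\label{lem:lift}
Let $\Ldim(A)\le d$, $W\subseteq X$, $\theta\in(0,1/2]$ and $\zeta<\theta^d/2$. Then every $h\in\cl_\zeta(A|_W)$ has an extension in $\cl_\theta(A)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a distribution on $A$ whose restriction witnesses $h\in\cl_\zeta(A|_W)$. Take $A_0$ and $g$ from Lemma~\ref{lem:good}, so that $g\in\cl_\theta(A)$. Fix $x\in W$ and condition on $f\in A_0$. Then $f(x)\ne h(x)$ with probability at most $\zeta/\theta^d<1/2$, and $f(x)\ne g(x)$ with probability at most $1/2$. Hence $g(x)=h(x)$.
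\end{proof}

For a fixed $\eta$, define the \emph{derivative} of a class by
\[
A'=\{g : g\in\cl_\eta(A\setminus\{g\})\},\qquad A^{(0)}=A,\qquad A^{(r+1)}=(A^{(r)})'.
\]If $A\subseteq\tilde A$, then $A^{(r)}\subseteq\tilde A^{(r)}$. Also, $A^{(r)}\subseteq\cl_{r\eta}(A)$ by Lemma~\ref{lem:closure}(i).

\begin{lemma}\label{lem:deriv}
Let $\Ldim(A)\le d$ and $0<\eta<1/(d+1)$. Then $A^{(d+1)}=\emptyset$. Moreover, if $A'=\emptyset$, then $|A|<2(2/\eta)^d$.
\end{lemma}

\begin{proof}
We show by induction on $r\le d+1$ that if $g\in A^{(r)}$ and $|T|\le d+1-r$, then $\{f\in A: f|_T=g|_T\}$ is nonempty and has dimension at least $r$. The case $r=d+1$ gives the first claim.

The case $r=0$ is clear. For $r\ge1$, Lemma~\ref{lem:closure}(ii) gives $g_1\in A^{(r-1)}\setminus\{g\}$ that agrees with $g$ on $T$. Pick $x$ with $g_1(x)\ne g(x)$. The same lemma gives $g_2\in A^{(r-1)}$ that agrees with $g$ on $T\cup\{x\}$. Apply the inductive hypothesis to $g_1$ and to $g_2$, with the set $T\cup\{x\}$. It shows that $x$ splits our subclass into two nonempty parts of dimension at least $r-1$, as required.

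For the second claim, suppose $|A|\ge2(2/\eta)^d$. Lemma~\ref{lem:good}, with the uniform distribution and $\theta=\eta/2$, gives $g$ and $A_0$ with $|A_0|\ge2$. Deleting $g$ from $A_0$ at most doubles the fraction of members that disagree with $g$ at any point. So $g\in A'$.
\end{proof}

\subsection{The Aggregation Algorithm}

\begin{theorem}\label{thm:agg}
There are a constant $c_1$ and an algorithm $\Agg$ with the following properties. It takes integers $d,N\ge2$, a rational $\zeta\in(0,1/(2d)]$, parameters $\eps\in(0,1]$ and $\delta\in(0,1/2]$, and lists $F_1,\dots,F_B\subseteq\{0,1\}^W$, where $4$ divides $B$. It outputs a function on $W$ or $\bot$.
\begin{itemize}
\item (Efficiency) It runs in time $B\cdot I\cdot N^{O(d)}\cdot\poly(\langle\zeta\rangle)$, where $I$ is the input length and $\langle\zeta\rangle$ is the bit length of $\zeta$.
\item (Privacy) It is $(\eps,\delta)$-differentially private with respect to replacing one list.
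\item (Accuracy) Let $A$ be the set of functions that lie in more than $B/4$ lists. Suppose that $A$ is $(d,N)$-tame, that some function lies in at least $3B/4$ lists, and that $B\ge c_1d\,(d\log(1/\zeta)+\log(1/\delta))/\eps$. Then the output is in $\cl_\zeta(A)$ with probability at least $1-1/d^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Take derivatives with $\eta=\zeta/d$. For $j\ge1$, let $A_j$ be the set of functions that lie in at least $B/4+j$ lists. Thus $A=A_1\supseteq A_2\supseteq\cdots$. For $0\le r\le d$, define
\[
q_r(g)=\max\{j: g\in A_j^{(r)}\},\qquad
b_r=\max\{j: A_j\text{ is not $(d,N)$-tame, or }A_j^{(r+1)}\ne\emptyset\},
\]
where the maximum of the empty set is $0$. The \emph{score} of $g$ is
\[
s(g)=\max\Big\{0,\ \max_{0\le r\le d}\,(q_r(g)-b_r)\Big\}.
\]

At most $R=2(d+1)(2/\eta)^d$ functions have a positive score, whatever the input. Indeed, if $q_r(g)>b_r$, then $g\in A_j^{(r)}$ for $j=b_r+1$. For this $j$ the class $A_j$ is tame, so $A_j^{(r)}\subseteq\cl_\zeta(A_j)$ has dimension at most $d$. Its derivative is empty, so Lemma~\ref{lem:deriv} bounds its size.

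Give weight $w(g)=e^{\eps s(g)/4}$ to each function of positive score, weight $0$ to all other functions, and weight $w(\bot)=6R/\delta$ to $\bot$. The algorithm outputs an element with probability proportional to its weight.

\medskip\noindent\textbf{(Privacy)}
Use tildes for an input in which one list is replaced. Then $A_{j+1}\subseteq\tilde A_j$ and $\tilde A_{j+1}\subseteq A_j$. Derivatives are monotone, and subclasses of tame classes are tame. So each $q_r(g)$ and each $b_r$ changes by at most $1$, and each score changes by at most $2$.

It follows that $w\le e^{\eps/2}\tilde w$, except on functions with $0<s(g)\le2$ and $\tilde s(g)=0$. These have total weight at most $2R=(\delta/3)w(\bot)$. Let $Z$ and $\tilde Z$ be the total weights. Then $w(E)\le e^{\eps/2}\tilde w(E)+(\delta/3)Z$ for every event $E$. By the symmetric argument, $\tilde Z\le(e^{\eps/2}+\delta/3)Z$. Therefore
\[
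\frac{w(E)}{Z}\le e^{\eps/2}\Big(e^{\eps/2}+\frac\delta3\Big)\frac{\tilde w(E)}{\tilde Z}+\frac\delta3\le e^\eps\,\frac{\tilde w(E)}{\tilde Z}+\delta .
\]

\noindent\textbf{(Accuracy)}
Here every $A_j$ is tame, so $b_d=0$ by Lemma~\ref{lem:deriv}. Put $b_{-1}=\max\{j:A_j\ne\emptyset\}$, which is at least $B/2$. We have $\max_g q_r(g)=b_{r-1}$ for $0\le r\le d$. The $d+1$ differences $b_{r-1}-b_r$ sum to at least $B/2$, so some score is at least $B/(2d+2)$. Hence $\bot$ has probability at most $(6R/\delta)e^{-\eps B/(8d+8)}$, which is at most $1/d^2$ for large enough $c_1$. Every other possible output lies in some $A_j^{(r)}\subseteq\cl_\zeta(A)$.

\medskip\noindent\textbf{(Efficiency)}
For each $j$, find the points on which $A_j$ is not constant. If there are at most $N$, test whether $\Ldim(A_j)\le d$ by recursing over the $(2N)^{d+1}$ labeled sequences of length $d+1$. The scores are determined by these tests and by the derivatives of the tame $A_j$.

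For a tame $A_j$, list all functions that agree with some member of $A_j$ on every set of at most $d+1$ points. By Lemma~\ref{lem:closure}(ii), this list contains all the derivatives. Labels are forced wherever $A_j$ is constant. We assign the other labels one point at a time and discard partial assignments that fail the condition. The surviving partial assignments always have VC Dimension at most $d$, so there are at most $(N+1)^d$ of them. Membership in each successive derivative is then a linear program of size $N^{O(d)}$.
\end{proof}

\section{Extending a Partial Hypothesis}\label{sec:ext}

Lemma~\ref{lem:lift} already extends a partial hypothesis, but it weakens the closeness parameter from about $\theta^d$ to $\theta$. Paying this in each of $\Theta(d)$ layers would lead to a sample bound exponential in $d$. We now show that if a good extension is known to \emph{exist}, then one can be \emph{found} at the cost of only a factor $2^{O(d)}$.

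\begin{lemma}\label{lem:ext}
For all sufficiently large $d$, there is a randomized algorithm $\Ext(V,h,\eta)$ with the following properties. It takes a matrix $V\subseteq\{0,1\}^X$ with at most $n$ entries, a function $h$ on a set $W\subseteq X$, and $\eta\in(0,1)$. It runs in time $n\log n\cdot(2^d/\eta)^{O(d)}$.
\begin{itemize}
\item (Soundness) It outputs either $\bot$ or an extension of $h$ that lies in $\cl_\eta(V)$.
\item (Completeness) If $\Ldim(V)\le d$ and $h$ has an extension in $\cl_{2^{-11d}\eta}(V)$, then it outputs $\bot$ with probability at most $2^{-d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L=\lceil2^{10d}/\eta\rceil$. We grow a tree whose nodes are sequences realizable by $V$, starting from the empty sequence. At a node $\sigma$ of length less than $L$, let $g_\sigma\in\{0,1\}^X$ be the predictions of the learner of Theorem~\ref{thm:ks} after seeing $\sigma$. Proceed as follows.
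\begin{enumerate}
\item If $g_\sigma$ does not extend $h$, let $x_\sigma\in W$ be a point where they differ.
\item Otherwise, apply Theorem~\ref{thm:mw} to $V,g_\sigma,\eta$ to get $\mu$ and $\nu$. If $\mu$ witnesses $g_\sigma\in\cl_\eta(V)$, declare $\sigma$ a \emph{successful leaf}. If not, draw $x_\sigma\sim\nu$.
\item Unless $\sigma$ is a successful leaf, its children are the realizable sequences obtained by appending $(x_\sigma,0)$ or $(x_\sigma,1)$.
\end{enumerate}
Output $g_\sigma$ for the first successful leaf, or $\bot$ if there is none. Soundness is immediate.

For the running time, suppose $\Ldim(V)\le d$ and fix the tree. A node is determined by its depth and by the at most $d$ positions at which an optimal online learner errs on it. (This is the counting argument of~\cite{BPS09}.) So there are at most $(L+1)^{d+1}$ nodes, and the stated bound follows. We make the algorithm stop with $\bot$ if it exceeds this bound, so the bound holds for every $V$.

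\medskip\noindent\textbf{(Completeness)}
Let $g^*$ be the promised extension, and follow the path whose labels are given by $g^*$. Since $L<2^{11d}/\eta$, Lemma~\ref{lem:closure}(ii) shows that this path stays realizable. It therefore ends at a successful leaf or at depth $L$. Let $J$ be its length.

At each step of the path, the online learner errs with conditional probability at least $\eta/4$. In case 1 it errs surely, because $g^*$ extends $h$. In case 2, since $\mu$ is not a witness, every $f\in V$ differs from $g_\sigma$ on a set of $\nu$-measure more than $\eta/2$. Averaging over the distribution that witnesses $g^*\in\cl_{2^{-11d}\eta}(V)$ gives
\[
\Pr_{x\sim\nu}[g^*(x)\ne g_\sigma(x)]\ge\eta/2-2^{-11d}\eta\ge\eta/4 .
\]
By Theorem~\ref{thm:ks}, it follows that $(\eta/4)\E[J]\le O(256^d)$. Markov's inequality gives $\Pr[J=L]\le O(2^{-2d})\le2^{-d}$.
\end{proof}

\section{Common Hints from Maximum Entropy}\label{sec:hints}

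From now on $\kappa$ is a fixed positive integer, and $d$ is sufficiently large in terms of $\kappa$. We write $\rho=n^{1/(\kappa d)}$. In this section we show that independent samples can produce lists of $\rho$ synthetic datasets that have a member in common.

\begin{lemma}\label{lem:hints}
Suppose $\ln n\ge d^{16}$. There is an algorithm $\Hints(S;\omega)$ that takes $d^{38}$ examples $S$ and randomness $\omega$, runs in time $\poly(d)\cdot\rho\,n\log n$, and outputs at most $\rho$ sequences in $Y^{d^6}$.

If $\VC(\C)\le d$, then for every $\D$ there is a sequence $Z^*$, depending on $\C$, $\D$ and $\omega$ but not on $S$, such that with probability at least $1-1/d^2$ over $S\sim\D^{d^{38}}$ and $\omega$:
\begin{enumerate}
\item[(H1)] $Z^*\in\Hints(S;\omega)$, and
\item[(H2)] $\dist(Z,\D)\le4/d^2$ for every $Z\in\Hints(S;\omega)$.
\end{enumerate}
\end{lemma}

\subsection{Fitting a Distribution}

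Let $H$ denote Shannon entropy and $\KL$ relative entropy, both with natural logarithms. Put $\Lambda=\ln|Y|$. The next lemma says that a high-entropy fit to a sample is close, on the scale of $\Lambda$, to a distribution that does not depend on the sample.

\begin{lemma}\label{lem:maxent}
Let $0<\tau\le t\le1$. Given a sample $S$, one can compute in time $O(n|S|+n\Lambda/\tau^2)$ a distribution $\nu_S$ with full support on $Y$ such that the following holds. If $\dist(S,\D)\le\tau$, and $\nu^*$ maximizes $H(\nu)$ subject to $\dist(\nu,\D)\le t$, then $\KL(\nu^*\|\nu_S)\le4\tau\Lambda/t$.
\end{lemma}

\begin{proof}
A \emph{test} is one of the functions $(x,b)\mapsto\mathbf 1[c(x)\ne b]$ or $(x,b)\mapsto\mathbf 1[c(x)=b]$ with $c\in\C$. For a test $a$, write $\bar a(y)=a(y)-\E_S[a]$ and $\bar a(\nu)=\E_{y\sim\nu}[\bar a(y)]$. Then $\dist(\nu,S)=\max_a\bar a(\nu)$. Let $u=t+\tau$. For a nonnegative vector $\lambda$ indexed by tests, define
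\[
Q_\lambda=\sum_{y\in Y}e^{-\sum_a\lambda_a\bar a(y)},\qquad
\nu_\lambda(y)=\frac{e^{-\sum_a\lambda_a\bar a(y)}}{Q_\lambda},\qquad
\Phi(\lambda)=\ln Q_\lambda+u\|\lambda\|_1 .
\]

Start from $\lambda=0$ and apply the following two rules for as long as possible. If $\bar a(\nu_\lambda)>u+\tau$, increase $\lambda_a$ by $\tau$. If $\lambda_a>0$ and $\bar a(\nu_\lambda)<u-\tau$, decrease $\lambda_a$ by $\tau$. Output the final $\nu_\lambda$ as $\nu_S$.

We have $\partial\Phi/\partial\lambda_a=u-\bar a(\nu_\lambda)$. The second derivative is the variance of a test, so it is at most $1/4$. Each step therefore decreases $\Phi$ by at least $\tau^2/2$. The exponent in $Q_\lambda$ has mean zero under $S$, so $Q_\lambda\ge1$ and $\Phi(\lambda)\ge u\|\lambda\|_1$. Since $\Phi(0)=\Lambda$, there are at most $2\Lambda/\tau^2$ steps, and at the end $\|\lambda\|_1\le\Lambda/t$. Each step takes $O(n)$ time.

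Now suppose $\dist(S,\D)\le\tau$. Then $\bar a(\nu^*)\le u$ for all $a$. By the stopping rule, $\bar a(\nu_S)\ge u-\tau$ whenever $\lambda_a>0$. Hence
\[
\E_{y\sim\nu^*}[-\ln\nu_S(y)]-H(\nu_S)=\sum_a\lambda_a\big(\bar a(\nu^*)-\bar a(\nu_S)\big)\le\tau\|\lambda\|_1\le\frac{\tau\Lambda}{t}.
\]
The stopping rule also gives $\dist(\nu_S,\D)\le t+3\tau$. With $\pi=3\tau/(t+3\tau)$, the mixture $(1-\pi)\nu_S+\pi\D$ is thus within distance $t$ of $\D$. By concavity of entropy,
\[
H(\nu^*)\ge(1-\pi)H(\nu_S)\ge H(\nu_S)-\frac{3\tau\Lambda}{t}.
\]
Adding the last two displays proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hints}}

\begin{proof}[Proof of Lemma~\ref{lem:hints}]
Set $t=d^{-2}$, $\tau=d^{-18}$, $\ell=d^6$ and $M=\lfloor\rho^{1/\ell}\rfloor$. Note that $\ln M\ge\ln n/(2\kappa d^7)$. The randomness $\omega$ consists of independent rate-one exponential variables $E_{j,y}$, for $j\in[\ell]$ and $y\in Y$.

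Compute $\nu_S$ by Lemma~\ref{lem:maxent}. Let $L_j$ consist of the $M$ examples $y$ with the smallest values of $E_{j,y}/\nu_S(y)$, or all of $Y$ if $|Y|<M$. Output those $Z\in L_1\times\dots\times L_\ell$ that satisfy $\dist(Z,S)\le3t$. There are at most $M^\ell\le\rho$ candidates, and the time bound follows.

For the analysis, fix $\nu^*$ as in Lemma~\ref{lem:maxent}. Let $z_j$ minimize $E_{j,y}/\nu^*(y)$ over the support of $\nu^*$, and let $T_j$ be the minimum value. Then $z_1,\dots,z_\ell$ are independent with law $\nu^*$, and each $T_j$ is a rate-one exponential variable. Put $Z^*=(z_1,\dots,z_\ell)$.

By Theorem~\ref{thm:uc}, except with probability $2e^{-d}$ we have $\dist(S,\D)\le\tau$ and $\dist(Z^*,\nu^*)\le t$. These two bounds imply (H2), and they imply $\dist(Z^*,S)\le3t$. It remains to show that $z_j\in L_j$ for all $j$.

Fix $S$ with $\dist(S,\D)\le\tau$ and let $K=\KL(\nu^*\|\nu_S)$. Since $\Lambda\le2\ln n$, we have $K\le8d^{-16}\ln n$. If $z_j\notin L_j$, then one of the following three events occurs.
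\begin{itemize}
\item $T_j>M^{1/3}$. This has probability at most $M^{-1/3}$.
\item $\nu^*(z_j)/\nu_S(z_j)>M^{1/3}$. The logarithm of this ratio has mean $K$, and its negative part has mean at most $\E[\nu_S(z_j)/\nu^*(z_j)]\le1$. Markov's inequality for its positive part bounds the probability by $3(K+1)/\ln M$.
\item More than $M$ examples $y$ have $E_{j,y}/\nu_S(y)\le M^{2/3}$. The expected number of such examples is at most $M^{2/3}$, so this has probability at most $M^{-1/3}$.
\end{itemize}
Using $M^{-1/3}\le3/\ln M$ and $\ln n\ge d^{16}$, the probability that $z_j\notin L_j$ for some $j$ is at most
\[
\ell\cdot\frac{3K+9}{\ln M}\ \le\ d^6\cdot33\,d^{-16}\cdot2\kappa d^7\ =\ \frac{66\kappa}{d^3}.
\]
Finally, $66\kappa/d^3+2e^{-d}\le1/d^2$ for large $d$.
\end{proof}

\section{The Private Learner}\label{sec:learner}

We first build a learner that is given a guess $d$ for the dimension and succeeds with constant probability. Only its accuracy depends on the guess being an upper bound.

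\begin{lemma}\label{lem:core}
Fix $\kappa$. For every sufficiently large $d$, there is an $(\eps,\delta)$-differentially private algorithm, uniform in $d$, that uses $m=O(\kappa d^{45}\log(1/\delta)/\eps)$ examples, runs in time $\poly(m)\cdot n^{1+O(1/\kappa)}$, and outputs a member of $\C$. If $\Ldim(\C)\le d$, then with probability at least $1/2$ the output has excess error at most $18\kappa/d$.
\end{lemma}

If $\ln n<d^{16}$, then Theorem~\ref{thm:em} applied to $\C$ already proves the lemma. So we assume $\ln n\ge d^{16}$ until the end of its proof.

\subsection{Learning Layer by Layer}

The algorithm is given in Figure~\ref{fig:alg}. Its parameters are
\begin{gather*}
p=\kappa d,\qquad \rho=n^{1/p},\qquad N=\lceil4\rho^3\rceil,\qquad B=4\lceil d^6\ln(1/\delta)/\eps\rceil,\\
\eta_i=2^{-12d(p+1-i)}\quad(0\le i\le p),\qquad \zeta=\eta_0^{\,d}.
\end{gather*}
For a sequence of examples $Z$, let $V_i(Z)$ be the set of concepts in $\C$ whose excess error on $Z$ is at most $(16i+8)/d^2$.

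\begin{figure}[ht]
\begin{framed}
\textbf{Layer-by-Layer Private Learner}\\
\textbf{Input:} The matrix $\C$, the parameters above, and $pB$ disjoint batches of $d^{38}$ examples.\\
\textbf{Output:} A concept in $\C$.
\begin{enumerate}
\item Let $X_p=X$. For $i=p-1,\dots,1$, obtain $X_i$ by keeping each point of $X_{i+1}$ independently with probability $1/\rho$. Let $X_0=\emptyset$, and let $h_0$ be the empty function.
\item For $i=0,\dots,p-1$:
\begin{enumerate}
\item Take unused batches $S_1,\dots,S_B$, and draw fresh randomness $\omega$ and $\omega'$.
\item For each $b\in[B]$ and each $Z\in\Hints(S_b;\omega)$, run $\Ext(V_i(Z),h_i,\eta_{i+1}/2)$ with randomness $\omega'$. Unless the result is $\bot$, add its restriction to $X_{i+1}$ to a new list $F_b$.
\item Let $h_{i+1}=\Agg(F_1,\dots,F_B)$, with parameters $d,N,\zeta,\eps,\delta$. If $h_{i+1}=\bot$, output the first concept of $\C$ and stop.
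\end{enumerate}
\item Apply Theorem~\ref{thm:mw} to $\C,h_p,\eta_p$ to get $\mu$, and output $c\sim\mu$.
\end{enumerate}
\end{framed}
\caption{The private learner. All batches in one round share $\omega$ and $\omega'$.}\label{fig:alg}
\end{figure}

The property of the random chain that produces tame classes is the following.

\begin{lemma}\label{lem:chain}
Suppose $\Ldim(\C)\le d$, and let $\bar\C=\cl_{1/(2d)}(\C)$. With probability at least $1-1/d$, the following holds for all $i<p$: any two members of $\bar\C$ that agree on $X_i$ differ on at most $\rho^2$ points of $X_{i+1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}(iii), $|\bar\C|\le(|X|+1)^d\le n^{2d}$. Let $i\ge1$ and fix $X_{i+1}$. A pair that differs on more than $\rho^2$ points of $X_{i+1}$ agrees on $X_i$ with probability at most $e^{-\rho}$. For $i=0$, we have $\E|X_1|\le\rho$, so $|X_1|>\rho^2$ with probability at most $1/\rho$. The total failure probability is at most $p\,n^{4d}e^{-\rho}+1/\rho$. Since $d\le(\ln n)^{1/16}$, we have $\ln\rho\ge(\ln n)^{15/16}/\kappa$. So the total is at most $1/d$ for large $d$.
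\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
The algorithm uses $pB\cdot d^{38}=O(\kappa d^{45}\log(1/\delta)/\eps)$ examples.

\medskip\noindent\textbf{(Privacy)}
Fix the chain and all the strings $\omega,\omega'$, which are independent of the data. Changing one example changes one batch, used in one round $i$. Earlier rounds are unaffected. Given their outputs, only one list $F_b$ in round $i$ changes, so $h_{i+1}$ is $(\eps,\delta)$-differentially private by Theorem~\ref{thm:agg}. Later steps depend on that batch only through $h_{i+1}$.

\medskip\noindent\textbf{(Efficiency)}
There are $pB$ calls to $\Hints$ and at most $pB\rho$ calls to $\Ext$. Each call to $\Ext$ takes time $n\log n\cdot2^{O(\kappa d^3)}\le n\rho^2$, because $\ln\rho\ge(\ln n)^{15/16}/\kappa\ge d^{15}/\kappa$. Each call to $\Agg$ takes time $\poly(m)\cdot\rho n\cdot N^{O(d)}$, and $N^{O(d)}=\rho^{O(d)}=n^{O(1/\kappa)}$. The last step takes time $n\log n\cdot2^{O(d)}\le n\rho^2$. The total is $\poly(m)\cdot n^{1+O(1/\kappa)}$, where the constant in the exponent is absolute.

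\medskip\noindent\textbf{(Accuracy)}
Suppose that $\Ldim(\C)\le d$ and that the chain satisfies Lemma~\ref{lem:chain}. Let $V_i$ be the set of concepts whose excess error on $\D$ is at most $16i/d^2$. Excess errors on $Z$ and on $\D$ differ by at most $2\,\dist(Z,\D)$. Therefore
\begin{equation}\label{eq:sandwich}
V_i\subseteq V_i(Z)\subseteq V_{i+1}\qquad\text{whenever }\dist(Z,\D)\le4/d^2 .
\end{equation}
We maintain the following invariant:
\begin{equation}\label{eq:inv}
h_i\text{ has an extension in }\cl_{\eta_i}(V_i).
\end{equation}
It holds for $i=0$, since $V_0$ is nonempty. Suppose it holds at the start of round $i$, and condition on everything before that round.

Call a batch \emph{good} if it satisfies (H1) and (H2). All batches of the round use the same $\omega$, so they have the same $Z^*$. By Markov's inequality, except with probability $4/d^2$, at least $3B/4$ batches are good. We check the conditions of Theorem~\ref{thm:agg} in this case.

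\begin{itemize}
\item \emph{Some function lies in $3B/4$ lists.} By (H1), (H2) and~\eqref{eq:sandwich}, we have $V_i\subseteq V_i(Z^*)$. Also $\eta_i\le2^{-11d}\eta_{i+1}/2$. So by~\eqref{eq:inv} and Lemma~\ref{lem:ext}, the call $\Ext(V_i(Z^*),h_i,\eta_{i+1}/2)$ succeeds except with probability $2^{-d}$ over $\omega'$. Every good batch makes this call with the same randomness, and hence lists the same function.

\item \emph{The popular functions form a tame class.} Let $G=\cl_{\eta_{i+1}/2}(V_{i+1})$. Then $G\subseteq\bar\C$, so $\Ldim(G)\le d$. Let $A$ be the set of functions in more than $B/4$ lists. Each of them is listed by a good batch. By (H2), \eqref{eq:sandwich} and the soundness of $\Ext$, each is the restriction to $X_{i+1}$ of a member of $G$ that extends $h_i$. Thus $\Ldim(A)\le d$, and by Lemma~\ref{lem:chain} any two members of $A$ differ on at most $\rho^2$ points. Each list has at most $\rho$ members, so $|A|\le4\rho$. Hence $A$ is $(d,N)$-tame.

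\item \emph{There are enough lists.} We have $\log(1/\zeta)=O(\kappa d^3)$. So Theorem~\ref{thm:agg} asks for $O\big((\kappa d^5+d\log(1/\delta))/\eps\big)$ lists, which is at most $B$ for large $d$.
\end{itemize}

Except with a further probability $1/d^2$, we obtain $h_{i+1}\in\cl_\zeta(A)\subseteq\cl_\zeta(G|_{X_{i+1}})$. Put $\theta=\eta_{i+1}/2$ and note that $\zeta<\theta^d/2$. By Lemma~\ref{lem:lift} and Lemma~\ref{lem:closure}(i), $h_{i+1}$ has an extension in $\cl_\theta(G)\subseteq\cl_{\eta_{i+1}}(V_{i+1})$. This is~\eqref{eq:inv} for $i+1$. Here the $d$th power in Lemma~\ref{lem:lift} affects only $\zeta$, so it does not compound over the rounds.

After the last round, $h_p\in\cl_{\eta_p}(V_p)$. So $h_p$ has excess error at most $16\kappa/d+\eta_p$. The same membership shows that for every $\nu$, some concept differs from $h_p$ on a set of $\nu$-measure at most $\eta_p$. The distribution $\mu$ in the last step therefore satisfies $\Pr_{c\sim\mu}[c(x)\ne h_p(x)]\le2\eta_p$ for all $x$. By Markov's inequality, $\err_\D(c)\le\err_\D(h_p)+1/d$ except with probability $2d\eta_p$. The excess error of $c$ is then at most $18\kappa/d$.

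The total failure probability is at most $1/d+p\,(5/d^2+2^{-d})+2d\eta_p$, which is at most $1/2$ for large $d$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rep}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa$ so that the exponent of $n$ in Lemma~\ref{lem:core} is at most $1+\gamma$. For a given sufficiently large $d$, run that algorithm $\lceil\log_2(2/\beta)\rceil$ times on disjoint sets of examples. Then select one of the outputs by Theorem~\ref{thm:em}, on fresh examples, with accuracy $1/d$ and failure probability $\beta/2$.

Each example is used once, so this procedure is $(\eps,\delta)$-differentially private. It needs $O(\kappa d^{45}\log(1/\delta)\log(1/\beta)/\eps)$ examples. If $\Ldim(\C)\le d$, its excess error is at most $19\kappa/d$ with probability at least $1-\beta$.

The final algorithm runs this procedure with the largest $d$ that $m$ examples allow. If no sufficiently large $d$ is allowed, it outputs the first concept. This choice does not depend on the contents of the sample. For large enough $c_\gamma$, the bound on $m$ in the theorem ensures that the chosen $d$ is at least $\max\{\Ldim(\C),19\kappa/\alpha\}$.
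\end{proof}

For the corollary, we use the following weak form of the implication from privacy to replicability.

\begin{theorem}[\cite{BGH23}]\label{thm:bgh}
There is a constant $c_2$ such that the following holds for $\xi\in(0,1/2]$. Let $\mathcal M$ be a $(\xi^{c_2}/\sqrt m,(\xi/m)^{c_2})$-differentially private algorithm on $m$ examples with a finite range. Then, for independent $S,S'\sim\D^m$, the expected total variation distance between the distributions of $\mathcal M(S)$ and $\mathcal M(S')$ is at most $\xi$.
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
Let $\mathcal M$ be the learner of Theorem~\ref{thm:main}, with the privacy parameters that Theorem~\ref{thm:bgh} requires for $\xi/6$. Its sample bound is linear in $\log(1/\delta)/\eps$, which is $\sqrt m\log m\cdot\poly(1/\xi)$. So the bound is met once $m$ exceeds a polynomial in the stated parameters.

Given $S$, run $\mathcal M(S)$ independently $O(|\C|/\xi^2)$ times. The empirical distribution of the outputs is within expected total variation distance $\xi/6$ of the law of $\mathcal M(S)$. Draw the final output from this empirical distribution by correlated sampling, which makes two draws differ with probability at most twice the distance between their distributions~\cite{KT02}. Two runs then differ with probability at most $2\cdot3\cdot\xi/6=\xi$. The output has the same law as $\mathcal M(S)$, so accuracy is preserved.
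\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

We have shown that an explicit class can be learned privately from $\poly(\Ldim(\C))$ samples in polynomial time, although under the assumptions of~\cite{Man23} the value of $\Ldim(\C)$ cannot even be estimated in polynomial time. The learner does compute Littlestone's Dimensions, but only for classes with $n^{O(1/d)}$ points of disagreement.

Our exponent of $45$ is far from the nearly linear bound that is available when running time is ignored~\cite{MY26}. Most of the loss comes from Lemma~\ref{lem:hints}. It would be interesting to know whether efficiency has any price in samples at all. The restriction to $\delta>0$ cannot be removed, since the sample complexity under pure privacy is not bounded by any function of the dimension~\cite{FX15}.

The method uses the explicit matrix in an essential way, as it samples the chain from the whole domain and fits distributions over the whole domain. It therefore does not give an oracle-efficient learner in the sense of~\cite{NRW19}. It also does not settle the question of efficient, approximately optimal online learning raised in~\cite{FL98,Man23}. Our hints describe the distribution on which the learner will be tested, and an online learner has no such description of its future inputs.

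\end{document}
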